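# Bounding the Worst-Case Stationarity Floor of Utility Gating

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility-based Perturbed Gradient Descent (UPGD; Elsayed & Mahmood 2024) multiplies each gradient coordinate by a gate computed from an exponential trace of weight utilities. Its published analysis states that small step sizes make the gradient of a stationary loss vanish. We show that this is false and find the guarantee that can replace it. We study the small-step limit for smooth losses of $d\ge2$ weights on a finite sample space, with gradient variance $\sigma^2$, trace decay rate $\beta$, and an arbitrarily small stabilizer in the gate's denominator. With UPGD's default scaling by the largest utility, the worst-case floor of the average squared gradient norm is $\sigma^2\min\{1,(1-\beta)\sqrt d\}$, up to logarithmic factors. With its local Euclidean scaling, the floor is $\Theta(\sigma^2(1-\beta))$ for every $d$. For the worst Lipschitz gate with values in $[1/4,1]$, it is $\sigma^2\min\{1,(1-\beta)d\}$, up to a logarithmic factor. The lower bounds use strongly convex quadratics that depend on the training time but not on the step size. The square root comes from the birthday paradox. Its matching upper bound rests on a new inequality that limits how much an intersection of halfspaces reveals about the newest sample in an exponential moving average.

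## 1 Challenges of Utility Gating

A continual learner has to protect some weights and keep others free to change. UPGD does both with one mechanism. It scores each weight by the increase in loss that removing the weight would cause, and it shrinks the updates of weights with high scores. Such a mechanism should also be harmless when the task stays fixed.

Elsayed and Mahmood (2024, Appendix A.2) state a guarantee of this kind for the true instantaneous utility. Let the sample losses be $L$-smooth with mean $f$, initial optimality gap $\Delta$, gradient variance $\sigma^2$, and perturbation variance $\sigma_n^2$. If every gate is at least $\bar\rho>0$, their bound for step size $\alpha$ and batch size one is

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2\Delta/T+L\alpha^2(\sigma^2+\sigma_n^2)}{2\alpha\bar\rho-L\alpha^2}.\tag{1}$$

The derivation factors the expectation of the product of gate and gradient. Both are computed from the same sample, however, and the conclusion can fail.

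**Example 1.** Let $s\in\{0,1\}$ be a fair bit, and let

$$\mathcal L((x,y),s)=\tfrac12(x-2-s)^2+s\sqrt{1+(y-51)^2}.$$

These losses are convex and 1-smooth, with gradient variance at most $1/2$. Run UPGD from $(3,51)$ with the true instantaneous utility, no perturbation, and any step-size schedule $\alpha_t\in(0,1]$. The gate of a weight is $1-\phi(u/\eta)$, where $\phi$ is the sigmoid, $u$ is the weight's utility, and $\eta$ is the largest utility.

The weight $y$ never moves, and $x$ stays in $[2,3]$. The utility of $x$ lies in $[1.5,4.5]$, so all gates are at least $1-\phi(1)$. The utility of $y$ is $0$ when $s=0$ and exceeds $50$ when $s=1$. The gate of $x$ is therefore below $0.27$ in the first case and above $0.47$ in the second. Hence

$$\mathbb E[x_{t+1}\mid x_t]\ge x_t+\tfrac{\alpha_t}2\,(1.95-0.74x_t).$$

By induction $\mathbb Ex_t\ge2.63$. Since $\partial_xf=x-2.5$, we have $\mathbb E\|\nabla f(\theta_t)\|^2>1/60$ at every step. This contradicts (1) for small $\alpha$ and large $T$.

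In practice, UPGD uses a utility trace with decay rate $\beta$, in which the newest sample has weight only $\gamma=1-\beta$. One might expect a long trace to hide that sample from the gate and leave an error of order $\gamma\sigma^2$. In this paper, we show that whether it does depends on how the utilities are scaled. In the small-step setting of Section 3, the worst-case floors are as follows.

| Gate | Floor divided by $\sigma^2$ | Tight up to |
|---|---|---|
| UPGD, local scaling | $\gamma$ | constants |
| UPGD, global scaling (default) | $\min\{1,\gamma\sqrt d\}$ | $O(\log(2d)\log(2/\gamma))$ |
| Worst Lipschitz gate in $[1/4,1]$ | $\min\{1,\gamma d\}$ | $O(\log(2/\gamma))$ |

Under the default scaling, a trace shorter than $\sqrt d$ steps thus improves the worst case by at most a constant factor over no trace.

## 2 Related Works

**Correlated Step Sizes.** Reddi et al. (2018) showed that Adam can move uphill when rare, large gradients shrink their own steps. Our simplest hard problem adapts their rare-gradient device. Zhang et al. (2022) proved that Adam reaches a neighborhood of stationarity when its second-moment average is long enough. More recently, Zhang et al. (2026) gave a stochastic counterexample for denominators refreshed at every step, and Kar (2026) found that RMSProp is strongly biased on tokens arriving less than once per averaging window. The AGAM paper (2027, Appendix H) exhibits the bias of an alignment gate at a frozen iterate. Delaying the step-size statistic is a known way to remove such correlations (Zhou et al. 2019, Li & Orabona 2019). We know of no earlier matching bounds in both trace length and dimension for gates that couple the coordinates.

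**Information in an Average.** The dependence between an equally weighted sum and one of its terms is well understood (Dembo et al. 2001). For exponential weights, our Lemma 1 adapts an entropy argument from the dimension theory of self-similar measures (see Feng & Hu 2009). We convert information into bias in the spirit of Russo and Zou (2016). This route gives a bound linear in $d$, and Theorem 5 shows that an argument covering all gates can improve it only logarithmically.

**Sensitivity of Halfspaces.** Peres (2004) bounded the noise sensitivity of a halfspace by grouping variables into blocks. Kane (2014) treated intersections of halfspaces, and Blais et al. (2010) transferred bounds of this type to general product distributions. O'Donnell et al. (2019) developed Kane's method into an anti-concentration inequality for polytopes, which is close to the entry case in Appendix C. We use Kane's theorem and these ideas. Our additional step is a collision argument that compares the newest sample with pairs of older ones.

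## 3 Method

We first define the algorithms. We then introduce one metric for their error and another for its cause. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 3.1 Gated Updates

A *problem* consists of a distribution on a finite sample space, an initial point $\theta_1\in\mathbb R^d$, and $L$-smooth losses $\mathcal L(\cdot,s)$. Their mean $f$ satisfies $f(\theta_1)-\inf f\le\Delta$, and $\mathbb E\|\nabla\mathcal L(\theta,S)-\nabla f(\theta)\|^2\le\sigma^2$ for all $\theta$. None of our bounds depends on the size of the sample space.

A *utility* is a map $M(\theta,s)\in\mathbb R^d$. The three choices of Elsayed and Mahmood (2024) are:

- the true utility, $M_i=\mathcal L(\theta-\theta_ie_i,s)-\mathcal L(\theta,s)$;
- the first-order utility, $M_i=-\theta_i\partial_i\mathcal L$;
- the second-order utility, $M_i=-\theta_i\partial_i\mathcal L+\frac12\theta_i^2\partial_i^2\mathcal L$.

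We assume that $M$ is locally Lipschitz in $\theta$, which is automatic for the first two.

A *gate* is a locally Lipschitz map $\rho:\mathbb R^d\to[1/4,1]^d$. Let the samples $S_t$ be i.i.d., and let the perturbations $\xi_t$ be i.i.d. centered Gaussian vectors, possibly zero, independent of the samples. For $\beta\in[0,1)$, the update is

$$\hat U_t=\frac{\gamma}{1-\beta^t}\sum_{k=0}^{t-1}\beta^kM(\theta_{t-k},S_{t-k}),\qquad\theta_{t+1}=\theta_t-\alpha\big(\nabla\mathcal L(\theta_t,S_t)+\xi_t\big)\circ\rho(\hat U_t).\tag{2}$$

The global and local gates of UPGD are

$$\rho_i^{\rm glob}(u)=1-\phi\Big(\frac{u_i}{\max\{\varepsilon,u_1,\dots,u_d\}}\Big),\qquad\rho_i^{\rm loc}(u)=1-\phi\Big(\frac{u_i}{\sqrt{\varepsilon^2+\|u_{B(i)}\|^2}}\Big).$$

Here $B(i)$ is the group containing $i$ in a fixed partition of the weights, such as the rows of the weight matrices. The published algorithm has $\varepsilon=0$. We fix any $\varepsilon>0$, which makes both gates well defined and at least $1-\phi(1)\approx0.269$. Our bounds do not depend on $\varepsilon$.

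### 3.2 Floor and Leakage Metrics

For a training time $\tau>0$, put $T=\lceil\tau/\alpha\rceil$ and define

$$G(\tau)=\lim_{\alpha\to0}\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2.$$

Appendix A shows that the limit exists. Fix $d$, $\beta$, $L>0$, $\sigma>0$, the perturbation law, and the type of utility. The *stationarity floor* of a gate is

$$\Phi(\rho)=\sup_{\Delta>0}\ \limsup_{\tau\to\infty}\ \sup_{\text{problems}}G(\tau).$$

It is the part of the worst-case guarantee that longer training with small steps cannot remove. A bound of the form (1) would give $\Phi=0$.

Now freeze the weights and index the samples by age, so that $S_0$ is the newest. A map $m$ from a finite sample space to $\mathbb R^d$ has the trace

$$U=\gamma\sum_{k\ge0}\beta^km(S_k).\tag{3}$$

The *leakage* of a bounded measurable function $F:\mathbb R^d\to\mathbb R$ is

$$\Lambda(F)=\sup\sqrt{\operatorname{Var}\big(\mathbb E[F(U)\mid S_0]\big)},$$

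where the supremum is over all finite sample distributions and all $m$. Leakage vanishes on constants and obeys Minkowski's integral inequality.

## 4 Results

We begin with a corrected convergence guarantee and two bounds on leakage. We then apply them to each gate and show that the outcomes are tight or nearly so. The upper bounds hold for every locally Lipschitz utility. The lower bounds hold for each of the three utilities above, on strongly convex quadratic problems that depend on $\tau$ but not on $\alpha$. Proofs are in the appendices.

### 4.1 Leakage of a Trace

**Theorem 1.** *For every gate, problem, and $\tau>0$,*

$$G(\tau)\le\frac{8\Delta}\tau+16\,\sigma^2\max_i\Lambda(\rho_i)^2.$$

For an equally weighted average of $n$ samples, the $n$ variables $\mathbb E[F\mid S_k]-\mathbb EF$ are orthogonal projections of $F$ with equal norms. Each then has variance at most $\operatorname{Var}(F)/n$, in any dimension. Exponential weights break this symmetry, and the dimension starts to matter.

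**Lemma 1.** *If $F$ takes values in $[0,1]$ and depends on $u$ only through $k$ linear forms, then $\Lambda(F)^2\le k\gamma$.*

Our main inequality improves this dependence quadratically for polytopes.

**Theorem 2.** *If $K$ is an intersection of $N\ge2$ closed halfspaces in any dimension, then*

$$\Lambda(\mathbf 1_K)^2\le C\,\gamma\sqrt N\,\log N\,\log(2/\gamma).$$

### 4.2 Global Scaling Against Gradient Noise

**Theorem 3.** *For all $d\ge2$, $\beta\in[0,1)$, and $\varepsilon>0$,*

$$c\,\sigma^2\min\{1,\gamma\sqrt d\}\ \le\ \Phi(\rho^{\rm glob})\ \le\ C\sigma^2\min\{1,\gamma\sqrt d\,\log(2d)\log(2/\gamma)\}.$$

*Without perturbation, the stabilizer is never active on the hard problems for $\alpha\le1$. The lower bound then also holds for the published gate with $\varepsilon=0$.*

In the hard problem, almost all weights act as sensors. With probability $p$, a sample is special and raises the utility of one random sensor. That sensor's trace becomes positive for one step before decay makes it negative again. The largest utility therefore signals that the current sample is special. This biases the gate of another weight and produces a floor of order $p\sigma^2$.

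The signal is spoiled when two recent special samples hit the same sensor. The trace holds about $p/\gamma$ special samples, so the birthday paradox allows $p/\gamma\approx\sqrt d$.

The proof of Theorem 2 shows that such collisions constrain every polytope. The global gate is a mixture of polytopes, which gives the upper bound. It also follows that $\sqrt N$ in Theorem 2 cannot be replaced by a smaller power of $N$.

### 4.3 Local Scaling Against Gradient Noise

The local gate also couples many weights, but it can be written as a signed mixture of single halfspaces. This removes the dimension from the floor.

**Theorem 4.** *For all $d\ge2$, $\beta\in[0,1)$, $\varepsilon>0$, and every partition of the weights,*

$$c\,\sigma^2\gamma\le\Phi(\rho^{\rm loc})\le C\sigma^2\gamma.$$

### 4.4 Arbitrary Gates Against Gradient Noise

Lastly, a gate that tests whether a trace lies in a narrow interval is not limited by collisions. It nearly attains the bound of Lemma 1.

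**Theorem 5.** *Let $d\ge2$ and $\beta\in[0,1)$. Every gate has $\Phi(\rho)\le16\sigma^2\min\{1,\gamma d\}$. Some Lipschitz gate has*

$$\Phi(\rho)\ge c\,\sigma^2\min\{1,\gamma d/\log(2/\gamma)\}.$$

## 5 Conclusion

We showed that the published convergence bound for UPGD fails, and we replaced it with small-step guarantees that are tight up to logarithmic factors. The two scalings proposed for UPGD differ by a factor of order $\sqrt d$ in the worst case when $\gamma\sqrt d\le1$. Local scaling removes the dependence on the number of weights. Gating with $\hat U_{t-1}$ removes the floor altogether, because the gate is then fixed before the sample arrives and the derivation of (1) becomes valid. Our results concern worst cases and do not contradict the experiments of Elsayed and Mahmood (2024). Appendix F lists the remaining questions.

## References

AGAM (2027). AGAM: Alignment-gated momentum for deep learning optimization. *arXiv:2612.49043*.

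Ajalloeian, A., & Stich, S. U. (2020). On the convergence of SGD with biased gradients. *arXiv:2008.00051*.

Benveniste, A., Métivier, M., & Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Blais, E., O'Donnell, R., & Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning, 80*.

Dembo, A., Kagan, A., & Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli, 7*.

Elsayed, M., & Mahmood, A. R. (2024). Addressing loss of plasticity and catastrophic forgetting in continual learning. *International Conference on Learning Representations*. arXiv:2404.00781.

Feng, D.-J., & Hu, H. (2009). Dimension theory of iterated function systems. *Communications on Pure and Applied Mathematics, 62*.

Kane, D. M. (2014). The average sensitivity of an intersection of half spaces. *Symposium on Theory of Computing*.

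Kar, S. (2026). Why adaptive optimizers underestimate rare tokens. *arXiv:2609.37535*.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics, 31*.

Li, X., & Orabona, F. (2019). On the convergence of stochastic gradient descent with adaptive stepsizes. *International Conference on Artificial Intelligence and Statistics*.

O'Donnell, R., Servedio, R. A., & Tan, L.-Y. (2019). Fooling polytopes. *Symposium on Theory of Computing*.

Peres, Y. (2004). Noise stability of weighted majority. *arXiv:math/0412377*.

Reddi, S. J., Kale, S., & Kumar, S. (2018). On the convergence of Adam and beyond. *International Conference on Learning Representations*.

Russo, D., & Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *International Conference on Artificial Intelligence and Statistics*.

Zhang, Y., Chen, C., Shi, N., Sun, R., & Luo, Z.-Q. (2022). Adam can converge without any modification on update rules. *Advances in Neural Information Processing Systems, 35*.

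Zhang, Y., Zhao, K., Wu, S., Wang, Y., Wu, J., U, L. H., Drew, S., & Niu, X. (2026). Anon: Tunable adaptivity with convergence guarantees. *arXiv:2605.02317*.

Zhou, Z., Zhang, Q., Lu, G., Wang, H., Zhang, W., & Yu, Y. (2019). AdaShift: Decorrelation and convergence of adaptive learning rate methods. *International Conference on Learning Representations*.

## A Convergence Analysis for Gated Updates

We combine the standard averaging method (Benveniste et al. 1990) with the descent argument for biased gradients (Ajalloeian & Stich 2020). Let $U(\theta)$ be the trace (3) with $m=M(\theta,\cdot)$, and define

$$b(\theta)=\mathbb E\big[\nabla\mathcal L(\theta,S_0)\circ\rho(U(\theta))\big].$$

This field is locally Lipschitz and grows at most linearly. Hence $\dot\vartheta=-b(\vartheta)$ with $\vartheta(0)=\theta_1$ has a unique global solution.

**Lemma 2.** $G(\tau)=\frac1\tau\int_0^\tau\|\nabla f(\vartheta(v))\|^2\,dv$.

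*Proof.* Implied constants in this proof may depend on everything except $\alpha\le1$ and the lag $J$ introduced below.

Linear growth of the gradients and Grönwall's inequality give $\max_{t\le T}\|\theta_t\|=O(1+\alpha\sum_{t\le T}\|\xi_t\|)$. The quantity $\alpha\sum_{t\le T}\|\xi_t\|$ has bounded fourth moment and converges in probability to a constant. So a fixed ball about the origin contains the path $\vartheta$ on $[0,\tau]$ and, with probability tending to one, all the iterates. The exceptional event contributes $o(1)$ to the average defining $G$. We may therefore compose $\nabla\mathcal L$ and $M$ with the projection onto this ball, which makes them bounded and Lipschitz.

Let $\mathcal F_t$ be the history through step $t$. For $t>J$, put

$$Y_t=\nabla\mathcal L(\theta_{t-J},S_t)\circ\rho\Big(\gamma\sum_{k<J}\beta^kM(\theta_{t-J},S_{t-k})\Big).$$

In expected norm, $Y_t$ is within $O(\beta^J+\alpha J)$ of the gated gradient in (2), and $\mathbb E[Y_t\mid\mathcal F_{t-J}]$ is equally close to $b(\theta_t)$. The bounded variables $Y_t-\mathbb E[Y_t\mid\mathcal F_{t-J}]$ are orthogonal when their indices differ by at least $J$. The terms $\xi_t\circ\rho(\hat U_t)$ are martingale differences. Thus

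$$\max_{t\le T}\mathbb E\Big\|\theta_t-\theta_1+\alpha\sum_{k<t}b(\theta_k)\Big\|=O\big(\beta^J+\alpha J+\sqrt{\alpha J}\big).$$

Let $\alpha\to0$ and then $J\to\infty$. Grönwall's inequality gives $\max_{t\le T}\mathbb E\|\theta_t-\vartheta(\alpha(t-1))\|\to0$, and the claim follows. ∎

*Proof of Theorem 1.* Let $\Lambda=\max_i\Lambda(\rho_i)$, and let $\sigma_i^2$ be the variance of $\partial_i\mathcal L(\theta,S_0)$. This derivative depends on $S_0$ alone, so Cauchy–Schwarz gives $|b_i-\partial_if\cdot\mathbb E\rho_i|\le\sigma_i\Lambda$. Therefore

$$\langle\nabla f,b\rangle\ge\tfrac14\|\nabla f\|^2-\sigma\Lambda\|\nabla f\|\ge\tfrac18\|\nabla f\|^2-2\sigma^2\Lambda^2.$$

Along $\vartheta$, the left side integrates to at most $\Delta$. Lemma 2 completes the proof. ∎

## B Leakage of Low-Dimensional Functions

*Proof of Lemma 1.* Applying the linear forms to $m$, we may assume $U\in\mathbb R^k$. If $\beta<1/2$, the variance in question is at most $1/4\le k\gamma$. So assume $\beta\ge1/2$.

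Write $U=\gamma m(S_0)+\beta U'$, where $U'$ has the law of $U$ and is independent of $S_0$. Let $Z,Z',Z''$ be independent standard Gaussian vectors and $\nu>0$. Jointly with $S_0$, the vector $U+\nu Z$ has the same law as

$$\gamma m(S_0)+\beta(U'+\nu Z')+\nu\sqrt{1-\beta^2}\,Z''.$$

Adding independent noise does not decrease the differential entropy $h$, so

$$h(U+\nu Z\mid S_0)\ge h(U+\nu Z)-k\log(1/\beta).$$

These entropies are finite because $U$ is bounded. Hence $I(S_0;U+\nu Z)\le k\log(1/\beta)\le2k\gamma$. Mutual information is lower semicontinuous under weak convergence, so $I(S_0;U)\le2k\gamma$. Pinsker's inequality, applied for each value of $S_0$, gives $\operatorname{Var}(\mathbb E[F(U)\mid S_0])\le I(S_0;U)/2$. ∎

## C Leakage of Intersections of Halfspaces

We use the following result.

**Kane's theorem (2014).** *Let $F:\{\pm1\}^Q\to\{0,1\}$ be the indicator of an intersection of $N\ge2$ halfspaces. At a uniformly random point, the expected number of coordinates whose flip changes $F$ is at most $C\sqrt{Q\log N}$.*

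*Proof of Theorem 2.* Apply the linear forms defining $K$ to $m$, and absorb $\gamma$ into $m$. Subtracting constants from $m$ only translates $K$. We may thus assume that $K=\{u\in\mathbb R^N:u_j\le t_j\text{ for all }j\}$ and that each $m_j(S)$ has median zero. Write

$$U=m(S_0)+V,\qquad V=\sum_{k\ge1}\beta^km(S_k).$$

Let $B(v)=\{s:\mathbf 1_K(v+m(s))\ne\mathbf 1_K(v)\}$, and let $\pi(v)$ be the probability of this set. The main claim is that, for $0<x\le1$,

$$\mathbb P(\pi(V)\ge x)\le C\sqrt{\Gamma/x},\qquad\text{where }\Gamma=\gamma\sqrt N\log N.\tag{4}$$

By monotonicity, it suffices to treat $x\le1/2$. We may also assume that $x/(\gamma\sqrt N)$ exceeds a large constant, since (4) is otherwise trivial.

**Step 1: blocks.** Put $\ell=\lceil2\sqrt N/x\rceil$. Among the ages $1\le k\le1/(2\gamma)$, choose $Q\ge cx/(\gamma\sqrt N)$ disjoint blocks of size $\ell$. All these ages have $\beta^k\ge1/2$. Let $V^I$ be $V$ with the samples in block $I$ replaced by fresh samples $S'_k$.

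For a uniformly random block $I$ and any intersection $K'$ of $N$ halfspaces,

$$\mathbb P(V\in K',\,V^I\notin K')\le C\sqrt{\log N/Q}.\tag{5}$$

To see this, draw two independent copies of each block and select one by a uniform sign. Given the copies and the samples outside the blocks, $V$ is affine in the $Q$ signs. Flipping one sign resamples one block, so (5) follows from Kane's theorem.

**Step 2: exits.** For a coordinate $j$, a block $I$, and a pair $P\subset I$, fix a median $\nu_{j,I,P}$ of the distribution of $\sum_{k\in I\setminus P}\beta^km_j(S_k)$. Call $(I,P)$ *low for $j$* if

$$\sum_{k\in I}\beta^km_j(S_k)\le\nu_{j,I,P}.$$

This has probability at least $1/8$: it suffices that the two terms in $P$ are nonpositive and that the remaining sum is at most its median. Let $\mathcal G$ be the event that, for every $j$, at least $1/16$ of all $(I,P)$ are low for $j$. The blocks are independent, so Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le Ne^{-Q/128}$.

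Condition on original samples for which $\mathcal G$ holds, $V\in K$, and $\pi(V)\ge x$. Partition $B(V)$ into sets $B_1,\dots,B_N$ such that $m_j(s)>t_j-V_j\ge0$ on $B_j$. Let $q_j$ be the probability of $B_j$. Then $w=\sum_jq_j^2\ge x^2/N$, and

$$\mu:=\binom\ell2w\ge\frac{\ell^2w}4\ge1.$$

Resample a uniformly random block $I$. Let $X$ count the $(j,P)$ with $P\subset I$ for which:

1. $(I,P)$ is low for $j$;
2. both fresh samples in $P$ lie in $B_j$;
3. $\sum_{k\in I\setminus P}\beta^km_j(S'_k)\ge\nu_{j,I,P}$.

For any such $(j,P)$, both weights in $P$ are at least $1/2$, so

$$V^I_j-V_j\ge\sum_{k\in P}\beta^km_j(S_k')>t_j-V_j.$$

Thus $X>0$ implies $V^I\notin K$.

Conditions 2 and 3 are independent, with probabilities $q_j^2$ and at least $1/2$. Since $\mathcal G$ holds, $\mathbb EX\ge\mu/32$. Also, $X$ is at most the number of pairs of fresh samples that lie in a common $B_j$. Separating disjoint, equal, and overlapping pairs gives

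$$\mathbb EX^2\le\mu^2+\mu+\ell^3\sum_jq_j^3\le\mu^2+\mu+8\mu^{3/2}\le10\mu^2.$$

Hence $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge c$. Removing the conditioning and applying (5), we obtain

$$\mathbb P(V\in K,\,\pi(V)\ge x)\le C\sqrt{\log N/Q}+Ne^{-Q/128}.\tag{6}$$

**Step 3: entries.** Let $a_j$ be the largest $a\ge0$ with $\mathbb P(m_j(S)\le-a)\ge x$. It exists because $x\le1/2$ and $m_j$ takes finitely many values. Put $K'=\{u:u_j\le t_j+a_j\text{ for all }j\}$.

Suppose that $V\notin K$ and $\pi(V)\ge x$. Every $s\in B(V)$ has $m_j(s)\le t_j-V_j$ for all $j$, so $V\in K'$. Moreover, some $j$ has $V_j>t_j$, and hence $a_j>0$. Raising that coordinate by at least $a_j$ takes $V$ out of $K'$.

Now fix any block $I$ and any $j$ with $a_j>0$, without conditioning on $V$. The differences $D_k=m_j(S'_k)-m_j(S_k)$ are independent and symmetric. The median condition gives $\mathbb P(|D_k|\ge a_j)\ge x$. Since $\ell x\ge2$, with probability at least $1/2$ at least two indices in $I$ have $|D_k|\ge a_j$. Given the absolute values, two such terms are positive and the remaining weighted sum is nonnegative with probability at least $1/8$. Hence

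$$\mathbb P(V_j^I-V_j\ge a_j)\ge1/16.$$

The conditional probability of this event, given the original samples, depends only on block $I$. By Hoeffding's inequality, outside an event of probability $Ne^{-Q/512}$, its average over blocks is at least $1/32$ for every $j$ with $a_j>0$. Applying (5) to $K'$ gives

$$\mathbb P(V\notin K,\,\pi(V)\ge x)\le C\sqrt{\log N/Q}+Ne^{-Q/512}.\tag{7}$$

Since $\min\{1,Ne^{-Q/512}\}\le C\sqrt{\log N/Q}$, the bounds (6) and (7) prove (4).

**Step 4: from tails to variance.** Let $e(s)=\mathbb P(s\in B(V))$. Then

$$\big|\mathbb E[\mathbf 1_K(U)\mid S_0=s]-\mathbb P(V\in K)\big|\le e(s),$$

so it suffices to bound $\mathbb Ee(S)^2$. If the set $\{s:e(s)\ge y\}$ has probability $a$, then Fubini's theorem and (4) give

$$ya\le\mathbb E\min\{a,\pi(V)\}\le\int_0^aC\sqrt{\Gamma/x}\,dx=2C\sqrt{\Gamma a}.$$

Thus $a\le C\Gamma/y^2$, and

$$\mathbb Ee(S)^2\le\gamma+\int_{\sqrt\gamma}^12y\cdot\frac{C\Gamma}{y^2}\,dy\le C\,\Gamma\log(2/\gamma).\qquad∎$$

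## D Upper Bounds on the Floors

By Theorem 1, $\Phi(\rho)\le16\sigma^2\max_i\Lambda(\rho_i)^2$. We always have $\Lambda(\rho_i)\le1$. Lemma 1 with $k=d$ gives the upper bound in Theorem 5.

**Global scaling.** Put $x(u)=u_i/\max\{\varepsilon,u_1,\dots,u_d\}$. For $a\ne0$, let

$$K_a=\{u:\varepsilon\le u_i/a\ \text{ and }\ u_j\le u_i/a\text{ for all }j\}.$$

This is an intersection of at most $d+1$ halfspaces. It equals $\{x\ge a\}$ when $a>0$ and $\{x\le a\}$ when $a<0$. Therefore

$$\phi(x(u))=\tfrac12+\int_{\mathbb R}\operatorname{sign}(a)\,\phi'(a)\,\mathbf 1_{K_a}(u)\,da.$$

Since $\int\phi'=1$, Minkowski's inequality and Theorem 2 give the upper bound in Theorem 3.

**Local scaling.** We use a series device in the style of Krivine (1979). Put $v=(\varepsilon,u_{B(i)})$ and $x=u_i/\|v\|$. The function $\phi(x)-\frac12$ is odd and analytic in the disc of radius $\pi$. It therefore equals $\sum_{k\text{ odd}}c_kx^k$ with $|c_k|\le C2^{-k}$.

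In orthonormal Hermite polynomials, $\operatorname{sign}=\sum_{k\text{ odd}}s_kH_k$. The numbers $s_k^2$ are the Taylor coefficients of $\frac2\pi\arcsin x$, so $s_k^2\ge ck^{-3/2}$. Thus $\psi=\sum_{k\text{ odd}}(c_k/s_k)H_k$ is a fixed function that is square integrable under the Gaussian measure.

Let $z$ be a standard Gaussian vector indexed like $v$. The standard normal variables $z_i$ and $\langle z,v\rangle/\|v\|$ have correlation $x$, so

$$\phi(x)-\tfrac12=\mathbb E_z\big[\psi(z_i)\operatorname{sign}\langle z,v\rangle\big].$$

For fixed $z$, the sign depends on one linear form of $u$. By Lemma 1, its leakage is at most $2\sqrt\gamma$. Hence $\Lambda(\rho_i^{\rm loc})\le2\sqrt\gamma\,\mathbb E|\psi(z_i)|$, which gives the upper bound in Theorem 4. ∎

## E Lower Bounds on the Floors

### E.1 From a Biased Trace to a Quadratic Problem

**Lemma 3.** *Let $\rho$ be a gate and let $U$ be the trace (3) of a map $m$. Suppose that $\mathbb Em_1(S_0)>0$ and $\mathbb E[m_1(S_0)\rho_1(U)]<0$. Then, for each of the three utilities,*

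$$\Phi(\rho)\ge\frac{\sigma^2(\mathbb Em_1)^2}{8\operatorname{Var}m_1}.$$

*Proof.* Let $R_1=\sqrt{2\operatorname{Var}m_1}/\sigma$, and let $R_j=R\ge R_1$ for $j\ge2$. Write $y_j$ for the $j$th weight divided by $R_j$. Start from $y=(1,\dots,1)$ with the losses

$$\mathcal L(\theta,s)=\sum_j\Big(\frac\kappa2y_j^2-m_j(s)\,y_j\Big).$$

The utility of weight $j$ is $m_j(s)y_j-\omega\kappa y_j^2$, where $\omega=1$ for the first-order utility and $\omega=1/2$ for the other two. The equation of Appendix A becomes

$$\dot y_j=R_j^{-2}\,\mathbb E\big[(m_j(S_0)-\kappa y_j)\,\rho_j(U(\theta))\big].$$

The expectation is continuous in $(y,\kappa)$ and does not depend on $R$. For $j=1$, it is negative at $y=(1,\dots,1)$ and $\kappa=0$. Fix small $\kappa,r>0$ such that it stays negative whenever $y_1=1$ and $|y_j-1|\le r$ for all $j\ge2$. Require also $\kappa\le\min\{\mathbb Em_1/2,\,LR_1^2\}$.

For $j\ge2$, we have $|\dot y_j|\le(\max_s|m_j(s)|+\kappa|y_j|)/R^2$. Given $\tau$, choose $R$ so large that this bound keeps $|y_j-1|\le r$ up to time $\tau+1$. Then $\dot y_1<0$ whenever $y_1=1$, so $y_1\le1$ on $[0,\tau]$. Throughout this interval,

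$$\partial_1f=\frac{\kappa y_1-\mathbb Em_1}{R_1}\le-\frac{\mathbb Em_1}{2R_1}.$$

The losses are $L$-smooth and strongly convex. Their gradient variance is $\sigma^2/2+O(R^{-2})$, which is at most $\sigma^2$ for large $R$. The initial gap is $\sum_j(\mathbb Em_j-\kappa)^2/(2\kappa)$, which does not depend on $\tau$. Lemma 2 gives the claim. ∎

In each construction below, a sample is *special* with probability $p\le0.1$ and *ordinary* otherwise. We take

$$m_1(s)=1.2p-\mathbf 1\{s\text{ special}\},$$

so that $\mathbb Em_1=0.2p$ and $\operatorname{Var}m_1\le p$. Then $U_1=1.2p-A$, where $A=\gamma\sum_k\beta^k\mathbf 1\{S_k\text{ special}\}$. It suffices to prove

$$\mathbb E[\rho_1(U)\mid S_0\text{ special}]\ge0.49,\qquad\mathbb E[\rho_1(U)\mid S_0\text{ ordinary}]\le0.3.\tag{8}$$

Indeed, (8) gives $\mathbb E[m_1\rho_1]\le0.36p-0.49\cdot0.88p<0$, and Lemma 3 yields

$$\Phi(\rho)\ge\sigma^2p/200.\tag{9}$$

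We will use two facts about $W=\sum_{k\ge0}\beta^kX_k$, where the $X_k$ are i.i.d. Bernoulli$(q)$ with $q>0$. First, subadditivity of the square root gives

$$\mathbb E\sqrt W\le\frac q{1-\sqrt\beta}\le\frac{2q}\gamma.\tag{10}$$

Second, if $k$ is the first index with $X_k=1$, then

$$W=\beta^k(1+\beta W').\tag{11}$$

Here $W'$ is a copy of $W$ independent of $k$, and each value of $k$ has probability at most $q$.

In the next two subsections, put $\delta=p/(200\sqrt d)$. Both UPGD gates are unchanged when $u$ and $\varepsilon$ are scaled together, and the bound in Lemma 3 is unchanged when $m$ is scaled. We may therefore assume $\varepsilon\le\delta/2$.

### E.2 Rare Samples

Take $p=10^{-4}\gamma$ and $m_j\equiv\delta$ for $j\ge2$.

If $S_0$ is special, then $A\ge\gamma$ and $U_1<0$. Both UPGD gates then have $\rho_1\ge1/2$.

If $S_0$ is ordinary, then (10) and Markov's inequality give $\mathbb P(A>1.1p)\le2\sqrt{p/\gamma}=0.02$. When $A\le1.1p$, we have $U_1\ge0.1p$. The argument of the sigmoid is then $1$ for the global gate and at least $(1+1/400)^{-1/2}$ for the local gate. In both cases $\rho_1<0.27$.

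Thus (8) holds, and (9) gives $\Phi\ge c\sigma^2\gamma$ for both gates. This completes Theorem 4. ∎

### E.3 Sensors for the Global Gate

Put $D=d-2$ and $p=\min\{0.1,\gamma\sqrt D/50\}$, so that $\min\{1,\gamma\sqrt d\}\le50p+2\gamma$. If $p<10^4\gamma$, Appendix E.2 already gives the lower bound in Theorem 3. Assume therefore that $p\ge10^4\gamma$.

Give each special sample a uniformly random label in $\{3,\dots,d\}$, so that each label has probability $q=p/D$. Set $m_2\equiv\delta$ and, for $j\ge3$,

$$m_j(s)=\frac{200}{\gamma^2}\Big(\mathbf 1\{s\text{ has label }j\}-\gamma\beta\big(1+\tfrac\gamma2\big)\Big).$$

If $S_0$ has label $j$, then $U_j\ge\frac{200}\gamma\big(1-\beta(1+\frac\gamma2)\big)\ge100$. Since $U_1\le0.12$, we get $\rho_1\ge0.49$.

Now let $S_0$ be ordinary. Then $U_j>0$ exactly when $W>1+\gamma/2$, where $W=\sum_{k\ge0}\beta^k\mathbf 1\{S_{k+1}\text{ has label }j\}$. By (11), this requires

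$$W'>\beta^{-k}(1+\gamma/2)-1\ge e^{\gamma(k+1)/3}-1.$$

Using (10) and $\int_0^\infty(e^x-1)^{-1/2}dx=\pi$, we obtain

$$\mathbb P(U_j>0)\le\sum_{k\ge0}\frac{q\cdot2q/\gamma}{\sqrt{e^{\gamma(k+1)/3}-1}}\le\frac{6\pi q^2}{\gamma^2}.$$

So some $j\ge3$ has $U_j>0$ with probability at most $6\pi p^2/(D\gamma^2)<0.01$.

Also, $A$ has mean at most $p$ and variance at most $\gamma p$. Chebyshev's inequality gives $\mathbb P(A>1.1p)\le100\gamma/p\le0.01$. Outside these two events, $U_1\ge0.1p$ is the largest trace and exceeds $\varepsilon$, so $\rho_1=1-\phi(1)<0.27$. This proves (8), and (9) gives the lower bound in Theorem 3.

It remains to check the claim about the stabilizer. Without perturbation and with $\alpha\le1$, the discrete iterates obey the speed bound in Lemma 3 for a total time of at most $\tau+1$. Thus $|y_2-1|\le r$ surely. Both here and in Appendix E.2, we can take $\kappa$ and $r$ small enough that the utility of weight 2 stays at least $\delta/2\ge\varepsilon$. Its trace is a convex combination of these utilities, so the stabilizer is never active. ∎

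### E.4 Sensors for an Interval Gate

If $\gamma\ge1/2$, Appendix E.2 with the local gate gives the lower bound in Theorem 5. Otherwise, put

$$p=\min\Big\{\frac1{20},\ \frac{\gamma(d-1)}{25(2+\log(1/\gamma))}\Big\},\qquad q=\frac p{d-1}.$$

Label special samples uniformly in $\{2,\dots,d\}$, and let $m_j(s)=\mathbf 1\{s\text{ has label }j\}/\gamma$ for $j\ge2$. Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals one on $[1,\beta^{-1}]$ and vanishes outside $(\beta,\beta^{-2})$. Set

$$\rho_1(u)=\tfrac14+\tfrac14\max_{j\ge2}\chi(u_j),\qquad\rho_j\equiv\tfrac12\quad(j\ge2).$$

If $S_0$ has label $j$, then $U_j=1+\beta W$, and $\chi(U_j)=1$ whenever $W\le\gamma$. Moreover,

$$\mathbb P(W>\gamma)\le q\sum_{k\ge0}\min\{1,\beta^k/\gamma\}\le\frac q\gamma\big(2+\log(1/\gamma)\big)\le0.04.$$

This gives the first inequality in (8).

If $S_0$ is ordinary, then $U_j=\beta W$. Given $W'$ in (11), at most three values of $k$ place $U_j$ in $(\beta,\beta^{-2})$. So some $\chi(U_j)$ is nonzero with probability at most $3p\le0.15$. This gives the second inequality in (8), and (9) completes Theorem 5. ∎

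## F Future Works

The bounds in Theorems 3 and 5 leave logarithmic gaps. Our upper bounds also take the step size to zero for a fixed problem and a positive stabilizer, and they do not give a rate that is uniform over problems. Finally, the construction in Appendix E.3 relies on large negative utilities, which a signed maximum ignores. We do not know whether scaling by the largest absolute utility achieves the dimension-free floor of Theorem 4.
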